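# Viable Control of the Ross–Macdonald Model under Unknown Heterogeneous Biting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viability kernel of the Ross–Macdonald model tells, from the proportions of infected mosquitoes and humans, whether fumigation can hold human infection under a cap forever. In a real city, these proportions vary from place to place, and nobody knows who bites whom. Which average of the local proportions should be checked against the kernel? We consider all multi-group cities, with common recovery rate and transmission probabilities, whose reproductive number is at most that of the homogeneous model. We call a quasi-arithmetic mean, applied to both species, *safe* if a favorable verdict of the kernel is correct in all such cities, for all parameters and caps. We determine all safe means. There is a smallest one, whose generator is quadratic below 1/2 and logarithmic above. It is the root mean square when no local proportion exceeds 1/2, and Lipschitz viable feedbacks remain viable when fed with it. Plain proportions are not safe. For them, we find the exact caps at which the guaranteed kernel becomes nontrivial and becomes full. When maximal fumigation brings the reproductive number to one or less, the sides of this kernel shrink like the square of the cap.

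## 1 Introduction

De Lara and Sepulveda Salcedo [1] described the states of the Ross–Macdonald model from which fumigation can keep the proportion of infected humans below a cap. They applied this viability kernel to dengue in Cali, and recommended estimating the proportion of infected mosquitoes by sampling. Their model is homogeneous, and a city is not. We ask what the sampling should estimate if the kernel is to remain a guarantee.

Later work on infection caps treats uncertain parameters [2], sustainable thresholds of a given cooperative model [3], and barriers [4]. It does not treat an unknown biting network of unknown size. Heterogeneous biting is known to raise the reproductive number at a given mean biting rate [5]. Endemic levels at a given reproductive number are compared in [6, 7]. A cap, however, concerns the whole trajectory.

For trajectories, [8] bounds network epidemics without recovery by using the variable $-\ln(1-x)$. The closest work is the recent preprint [9], on the one-species SIS model over a symmetric network. It bounds the prevalence at all times by a homogeneous logistic solution, by applying a spectral bound and Jensen's inequality to the average of $-x-\ln(1-x)$. Our Proposition 3 follows the same scheme, with two species, a control and a strictly smaller mean.

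Our main contribution is the converse, for which we know no precedent. It identifies every quasi-arithmetic mean that works (Theorem 11), and so shows that ours cannot be lowered. We also measure what is lost when only plain proportions are known (Propositions 9 and 10).

Section 2 states the problem. Section 3 characterizes safe averages, treats plain proportions, and discusses viable controls. Two elementary comparison lemmas are proved in the Appendix.

## 2 The viability problem

We first recall the homogeneous model. We then introduce heterogeneous cities and the averages that summarize them.

### 2.1 The homogeneous model and its viability kernel

The proportions $m$ and $h$ of infected mosquitoes and humans follow

$$
\dot m=g_m(m,h,u)=A_mh(1-m)-um,\qquad \dot h=g_h(m,h)=A_hm(1-h)-\gamma h, \tag{1}
$$

where $A_m,A_h,\gamma>0$. The mosquito mortality rate $u(\cdot)$ is piecewise continuous, with values in $[\underline u,\overline u]\subset(0,\infty)$. Given a cap $\overline H\in(0,1)$, the *viability kernel* $\mathbb V(\overline H)$ is the set of initial states from which some control achieves $h(t)\le\overline H$ for all $t\ge0$.

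By Lemma 13, it suffices to test $u\equiv\overline u$. Hence $\mathbb V(\overline H)$ is closed, and it is a *lower set*: with any state, it contains all componentwise smaller states. Put

$$
H_0=\frac{A_h-\gamma\overline u/A_m}{A_h+\gamma},\qquad \overline M=\frac{\gamma\overline H}{A_h(1-\overline H)}.
$$

By [1], the kernel is $\{(0,0)\}$ if $\overline H<H_0$, and it is $[0,1]\times[0,\overline H]$ if $\overline H\ge A_h/(A_h+\gamma)$. Moreover,

$$
\overline H\ge H_0\ \Longrightarrow\ [0,\min(\overline M,1)]\times[0,\overline H]\subset\mathbb V(\overline H). \tag{2}
$$

Indeed, for $u=\overline u$, both $g_m$ and $g_h$ are nonpositive at the upper right corner, so Lemma 13 applies.

### 2.2 Capping infection in a heterogeneous city

We divide humans into finitely many groups $i$, with population shares $p_i>0$, and mosquitoes into groups $j$, with shares $q_j>0$. A *profile* $f$ assigns a number to each group of one species. We write $Ef$ for its mean, weighted by the shares, and $\|f\|=(Ef^2)^{1/2}$ for its root mean square.

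Let $b_{ij}\ge0$ be proportional to the number of bites of group $j$ on group $i$ per time unit, and put

$$
(K\mathbf m)_i=\frac1{p_i}\sum_jb_{ij}m_j,\qquad (K^*\mathbf h)_j=\frac1{q_j}\sum_ib_{ij}h_i .
$$

The profiles $\mathbf m=(m_j)$ and $\mathbf h=(h_i)$ of local proportions of infected follow a multi-group model of the type used in [5]:

$$
\dot m_j=A_m(1-m_j)(K^*\mathbf h)_j-u_jm_j,\qquad \dot h_i=A_h(1-h_i)(K\mathbf m)_i-\gamma h_i. \tag{3}
$$

Each $u_j(\cdot)$ is a control as above. The control is *uniform* if it does not depend on $j$.

The same bites carry infection in both directions, so $K$ and $K^*$ are adjoint. Their common operator norm $\|K\|$ is the largest singular value of the matrix $(b_{ij}/\sqrt{p_iq_j})$. Under a constant uniform control, the human-to-human next generation matrix is $A_mA_hKK^*/(\gamma u)$. Thus

$$
\mathcal R_0=\frac{A_mA_h}{\gamma u}\,\|K\|^2,
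$$

and $\|K\|=1$ says that model (1) has been calibrated to the true reproductive number.

We call *city* any choice of groups, shares and piecewise continuous coefficients $b_{ij}(t)$ such that $\|K(t)\|\le1$ for all $t$. A city is *static* if the $b_{ij}$ are constant. We say that it *can be capped*, from given initial profiles, if some control achieves

$$
E\mathbf h(t)\le\overline H,\qquad\forall t\ge0.
$$

Our positive results use uniform controls that require no knowledge of $K$. Our impossibility results on capping hold against all controls, including targeted ones.

### 2.3 Safe averages and the guaranteed kernel

An *average* is a rule $S$ that assigns to each profile with values in $(0,1)$ a number between its minimum and its maximum. A *generator* is a continuous, strictly increasing function $\psi$ on $(0,1)$. It defines the *quasi-arithmetic mean*

$$
S_\psi(f)=\psi^{-1}\big(E\psi(f)\big).
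$$

We say that a function $\psi$ is *convex in* a generator $\chi$ if $\psi\circ\chi^{-1}$ is convex. For $C^1$ functions with $\chi'>0$, this means that $\psi'/\chi'$ is nondecreasing. For two generators, it is equivalent to $S_\psi\ge S_\chi$, and it suffices to check this inequality on two-group profiles [10, Chapter III].

**Definition 1.** An average $S$ is *safe* if the following holds for all parameters, caps, cities and initial profiles with values in $(0,1)$. Whenever $\big(S(\mathbf m(0)),S(\mathbf h(0))\big)\in\mathbb V(\overline H)$, the city can be capped.

**Definition 2.** The *guaranteed kernel* $\mathbb W(\overline H)$ is the set of $(m_0,h_0)\in[0,1]\times[0,\overline H]$ such that every city can be capped, from all initial profiles with values in $[0,1]$ that satisfy $E\mathbf m(0)\le m_0$ and $E\mathbf h(0)\le h_0$.

## 3 Characterization of safe averages

Put $\ell(x)=-\ln(1-x)$. The dividing line between safe and unsafe means will be the generator

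$$
\varphi(x)=\begin{cases}x^2,&0\le x\le\frac12,\\[2pt] \frac14+\frac12\big(\ell(x)-\ln2\big),&\frac12\le x<1.\end{cases} \tag{4}
$$

It is of class $C^2$, with $\varphi''(x)/\varphi'(x)=1/\min(x,1-x)$. The mean $S_\varphi$ is defined for all profiles with values in $[0,1)$.

### 3.1 When the average is large enough

**Proposition 3.** Consider any city under a uniform control $u(\cdot)$, and a solution $(m,h)$ of (1) under the same control.

a) Suppose that the initial profiles have values in $[0,1)$. Then $\mu=S_\varphi(\mathbf m)$ and $\eta=S_\varphi(\mathbf h)$ are locally Lipschitz in time and satisfy, almost everywhere,

$$
\dot\mu\le g_m(\mu,\eta,u),\qquad\dot\eta\le g_h(\mu,\eta). \tag{5}
$$

If $\mu(0)\le m(0)$ and $\eta(0)\le h(0)$, then $E\mathbf h(t)\le\eta(t)\le h(t)$ for all $t\ge0$.

b) Suppose that the initial profiles have values in $[0,1]$, with $\|\mathbf m(0)\|\le m(0)$ and $\|\mathbf h(0)\|\le h(0)$. Then $E\mathbf h(t)\le\|\mathbf h(t)\|\le h(t)$ for as long as $(m,h)$ remains in $[0,\frac12]^2$.

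The proof uses the nondecreasing function

$$
\theta(x)=\begin{cases}x(1-x),&0\le x\le\frac12,\\ \frac14,&\frac12\le x\le1,\end{cases}
$$

which satisfies $x(1-x)\le\theta(x)$ and $(1-x)\varphi'(x)=2\theta(x)$.

**Lemma 4.** Every profile $f$ with values in $[0,1]$ satisfies $\|\theta(f)\|\le\theta(\|f\|)$. If its values are in $[0,1)$ and $r=S_\varphi(f)$, then

$$
\|f\|\le r,\qquad E[f\varphi'(f)]\ge r\varphi'(r).
$$

*Proof.* We compute three ratios of derivatives.

| Ratio | $x\le\frac12$ | $x\ge\frac12$ |
|---|---|---|
| $(\theta^2)'/(x^2)'$ | $(1-x)(1-2x)$ | $0$ |
| $\varphi'/(x^2)'$ | $1$ | $1/(4x(1-x))$ |
| $(x\varphi')'/\varphi'$ | $2$ | $1/(1-x)$ |

The first ratio is nonincreasing on $(0,1)$, and the other two are nondecreasing. Hence $\theta^2$ is concave in $x^2$, $\varphi$ is convex in $x^2$, and $x\varphi'$ is convex in $\varphi$. Jensen's inequality gives the three claims. ∎

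*Proof of Proposition 3.* a) On a bounded time interval, the profiles stay in a compact subinterval of $[0,1)$, on which $\sqrt\varphi$ is bi-Lipschitz. As $\sqrt{\varphi(\eta)}=\|\sqrt{\varphi(\mathbf h)}\|$, the function $\eta$ is locally Lipschitz, and so is $\mu$.

At almost every time when $\eta=0$, we have $\dot\eta=0\le g_h(\mu,0)$. When $\eta>0$, the Cauchy–Schwarz inequality, $\|K\|\le1$ and Lemma 4 give

$$
\begin{aligned}
\varphi'(\eta)\dot\eta&=2A_hE[\theta(\mathbf h)K\mathbf m]-\gamma E[\mathbf h\varphi'(\mathbf h)]\\
&\le2A_h\theta(\|\mathbf h\|)\,\|\mathbf m\|-\gamma\eta\varphi'(\eta)\\
&\le2A_h\theta(\eta)\mu-\gamma\eta\varphi'(\eta)=\varphi'(\eta)\,g_h(\mu,\eta).
\end{aligned}
$$

The same computation with $K^*$ gives the inequality for $\mu$. We conclude by Lemma 13.

b) Put $x=\|\mathbf m\|$ and $y=\|\mathbf h\|$. In the same way,

$$
y\dot y=A_hE[\mathbf h(1-\mathbf h)K\mathbf m]-\gamma y^2\le A_h\theta(y)x-\gamma y^2 .
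$$

Hence, with $s(z)=\theta(z)/z$ and $s(0)=1$, we have almost everywhere

$$
\dot x\le A_m\,y\,s(x)-ux,\qquad\dot y\le A_h\,x\,s(y)-\gamma y. \tag{6}
$$

The function $s$ is nonincreasing and equals $1-z$ on $[0,\frac12]$. While $(m,h)$ remains in $[0,\frac12]^2$, it satisfies (6) with equalities, and Lemma 13 applies. ∎

### 3.2 When the average is too small

**Proposition 5.** Every safe average satisfies $S(f)\ge\|f\|$ and $S(f)\ge S_\ell(f)$. If $S_\psi$ is safe, even only for static cities with at most two groups of each species, then $\psi$ is convex in $\varphi$.

The proof consists of three lemmas. Lemma 6 extracts an inequality from the dynamics. Lemma 7 turns it into the two lower bounds, and Lemma 8 merges them.

We say that an ordered pair $(S,T)$ of averages *passes the test* if

$$
E\Big[(1-f)\exp\big(-a\,E[wg]\,v\big)\Big]\ge\big(1-S(f)\big)e^{-aT(g)} \tag{7}
$$

for all $a>0$, all profiles $f,g$ with values in $(0,1)$, and all positive profiles $v,w$ of norm one. Here $v$ is defined on the groups of $f$, and $w$ on those of $g$.

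**Lemma 6.** Suppose that the property of Definition 1 holds with $S$ applied to humans and $T$ applied to mosquitoes. Then $(S,T)$ passes the test.

*Proof.* For $\varepsilon>0$, take $A_h=a$, $\gamma=\varepsilon$, $A_m=\varepsilon/a$ and $\overline u=1$. Along (1) with $u\equiv1$,

$$
\frac d{dt}\big(\ell(h)+am\big)=\varepsilon h\Big(1-m-\frac1{1-h}\Big)\le0 .
$$

So the solution that starts from $(T(g),S(f))$ respects the cap

$$
\overline H=1-\big(1-S(f)\big)e^{-aT(g)},
$$

which does not depend on $\varepsilon$. Thus $(T(g),S(f))\in\mathbb V(\overline H)$.

Consider the static city $b_{ij}=p_iv_iq_jw_j$, with $\mathbf h(0)=f$ and $\mathbf m(0)=g$. We have $K\mathbf m=E[w\mathbf m]\,v$, so $\|K\|=1$. Under any control, $\mathbf m(t)\ge e^{-t}g$. By Lemma 14,

$$
E\mathbf h(t)\ge e^{-\varepsilon t}\Big(1-E\Big[(1-f)\exp\big(-a(1-e^{-t})E[wg]\,v\big)\Big]\Big).
$$

The city can be capped, so the right-hand side is at most $\overline H$ for all $t$ and $\varepsilon$. Letting $\varepsilon\to0$ and then $t\to\infty$, we obtain (7). ∎

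**Lemma 7.** If $(S,T)$ passes the test, then $T(g)\ge\|g\|$ and $S(f)\ge S_\ell(f)$ for all $f,g$.

*Proof.* First, take $f$ with a single group, $v=1$ and $w=g/\|g\|$. Then (7) reads $e^{-a\|g\|}\ge e^{-aT(g)}$, which is the first claim.

Second, take $g=\frac12$ on a single group, and $w=1$. Put $X=\ell(f)$ and, for $L>\max X$, choose

$$
v=\frac{L-X}{\|L-X\|},\qquad a=2\|L-X\|.
$$

This choice sends more bites to the less infected groups, so that all groups end at the same level. The left-hand side of (7) equals $e^{-L}$, and we get

$$
\ell(S(f))\ge L-\|L-X\|=L-\sqrt{(L-EX)^2+\|X-EX\|^2}.
$$

As $L\to\infty$, the right-hand side tends to $EX=\ell(S_\ell(f))$. ∎

The next lemma is an instance of the lattice property of quasi-arithmetic means studied in [11].

**Lemma 8.** A generator $\psi$ that is convex in $x^2$ and convex in $\ell$ is convex in $\varphi$.

*Proof.* By (4), the continuous function $\psi\circ\varphi^{-1}$ is convex on $(0,\frac14]$ and on $[\frac14,\infty)$. Since $\psi$ is convex in $x^2$ on all of $(0,1)$, it has one-sided derivatives $\psi'_-(\frac12)\le\psi'_+(\frac12)$. As $\varphi'(\frac12)=1$, these are also the one-sided derivatives of $\psi\circ\varphi^{-1}$ at $\frac14$. The two convex pieces therefore join into a convex function. ∎

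*Proof of Proposition 5.* Lemmas 6 and 7, with $T=S$, give the two lower bounds. For two-group profiles, their proofs use only static cities with at most two groups of each species. For $S=S_\psi$, these two-group bounds say that $\psi$ is convex in $x^2$ and in $\ell$. We conclude by Lemma 8. ∎

In this proof, the quadratic bound comes from the mosquitoes and the logarithmic bound from the humans. If we want the homogeneous model to bound the prevalence at each date, then both bounds are needed for each species separately.

**Proposition 9.** For generators $\psi$ and $\chi$, the following are equivalent.

a) For all parameters, cities (static or not), uniform controls and initial profiles with values in $(0,1)$, we have $E\mathbf h(t)\le h(t)$ for all $t\ge0$. Here $(m,h)$ solves (1) from $\big(S_\psi(\mathbf m(0)),S_\chi(\mathbf h(0))\big)$, under the same control.

b) Both $\psi$ and $\chi$ are convex in $\varphi$.

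*Proof.* Proposition 3 shows that b) implies a). Suppose a). By Lemma 6, $(S_\chi,S_\psi)$ passes the test. By Lemmas 7 and 8, it remains to show that $(S_\psi,S_\chi)$ does too.

Take $\mathbf m(0)=f$, $\mathbf h(0)=g$, $A_m=a$, $\gamma=1$ and $A_h=u=\varepsilon\in(0,1)$. Put $\tau=\ln(1/\varepsilon)$. Let $b_{ij}=p_iw_iq_jv_j$ before time $\tau$, and $b_{ij}=p_iq_j$ afterwards.

We first bound the city from below. We have $\mathbf h(t)\ge e^{-t}g$. By Lemma 14, for $t\in[\tau,2\tau]$,

$$
E\mathbf m(t)\ge\nu_\varepsilon:=e^{-2\varepsilon\tau}\Big(1-E\Big[(1-f)\exp\big(-a(1-\varepsilon)E[wg]\,v\big)\Big]\Big).
$$

On this interval, $y=E\mathbf h$ satisfies $\dot y=\varepsilon(1-y)E\mathbf m-y\ge\varepsilon\nu_\varepsilon-(1+\varepsilon)y$. Hence

$$
y(2\tau)\ge\varepsilon\nu_\varepsilon\,\frac{1-\varepsilon}{1+\varepsilon}.
$$

We now bound the homogeneous solution from above. We have $h(t)\le S_\chi(g)e^{-t}+\varepsilon$ and $\frac d{dt}\ell(m)\le ah$. So, on $[0,2\tau]$,

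$$
m(t)\le\rho_\varepsilon:=1-\big(1-S_\psi(f)\big)e^{-a(S_\chi(g)+2\varepsilon\tau)}.
$$

From $\dot h\le\varepsilon\rho_\varepsilon-h$, we get $h(2\tau)\le\varepsilon^2+\varepsilon\rho_\varepsilon$.

By a), $y(2\tau)\le h(2\tau)$. We divide by $\varepsilon$ and let $\varepsilon\to0$. As $\varepsilon\tau\to0$, we obtain (7) for $(S_\psi,S_\chi)$. ∎

### 3.3 When only plain proportions are known

By Proposition 5, the arithmetic mean is not safe. We now describe what it does guarantee. Let $H_1\in(0,1)$ be the unique root of

$$
A_h\sqrt{1-H_1}=\gamma H_1 .
$$

Note that $H_0<A_h/(A_h+\gamma)<H_1$.

**Proposition 10.** The guaranteed kernel has three regimes.

**L)** If $\overline H<H_0$, then $\mathbb W(\overline H)=\{(0,0)\}$.

**H)** If $\overline H\ge H_1$, then $\mathbb W(\overline H)=[0,1]\times[0,\overline H]$.

**M)** If $H_0\le\overline H<H_1$, then $\mathbb W(\overline H)$ is a strict subset of this rectangle, and contains a neighborhood of the origin in it.

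In addition, the following bounds hold.

a) If $\overline H\le\min(\frac12,\overline u/A_m)$, $m_0\le\frac14$ and $(\sqrt{m_0},\sqrt{h_0})\in\mathbb V(\overline H)$, then $(m_0,h_0)\in\mathbb W(\overline H)$.

b) There is $c>0$, depending only on $A_m,A_h,\gamma,\overline u$, such that $\mathbb W(\overline H)\subset[0,(\overline H/c)^2]^2$ whenever $\overline H<c/2$.

*Proof.* We repeatedly use $\|f\|^2\le Ef$, valid for profiles with values in $[0,1]$.

**L)** Model (1) is a city with one group of each species. Hence $\{(0,0)\}\subset\mathbb W(\overline H)\subset\mathbb V(\overline H)=\{(0,0)\}$.

**H)** In any city, $y=E\mathbf h$ satisfies

$$
\dot y\le A_h\|1-\mathbf h\|\,\|\mathbf m\|-\gamma y\le A_h\sqrt{1-y}-\gamma y .
$$

This is nonpositive for $y\ge H_1$, so $y$ cannot cross $\overline H$.

**M)** Take a single, fully infected group of mosquitoes. Take two human groups: a fully infected one with share $\overline H$, and an uninfected one. Let $K\mathbf m=m_1v$ with $v=(0,(1-\overline H)^{-1/2})$, so that $\|K\|=1$. Under any control, $\dot y(0)=A_h\sqrt{1-\overline H}-\gamma\overline H>0$. Hence $(1,\overline H)\notin\mathbb W(\overline H)$.

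For the neighborhood of the origin, we apply $u\equiv\overline u$ in an arbitrary city. By (6),

$$
\|\mathbf m(t)\|+\|\mathbf h(t)\|\le e^{A_m+A_h}\big(\sqrt{m_0}+\sqrt{h_0}\big),\qquad0\le t\le1. \tag{8}
$$

With $F_i=A_h(K\mathbf m)_i$, the function $z=1-h_i$ solves $\dot z=\gamma-(\gamma+F_i)z$. So $z(1)\ge\gamma\exp(-\gamma-\int_0^1F_i)$. As $\|F(t)\|\le A_h$, we deduce that

$$
\|\ell(\mathbf h(1))\|\le\gamma-\ln\gamma+A_h .
$$

Since $\varphi(x)\le x\ell(x)$, we get $E\varphi(\mathbf h(1))\le(\gamma-\ln\gamma+A_h)\|\mathbf h(1)\|$. The same bound holds for mosquitoes, with $\overline u$ and $A_m$.

Let $(m_0,h_0)$ be small enough, independently of the city. By (8), the cap holds on $[0,1]$, and the two $\varphi$-means at time 1 lie in the rectangle (2). Proposition 3 a) gives the cap from then on.

a) The solution of (1) from $(\sqrt{m_0},\sqrt{h_0})$, under $u\equiv\overline u$, satisfies $h\le\overline H\le\frac12$. It also satisfies $m\le\frac12$, because $g_m\le(A_m\overline H-\overline u)/2\le0$ when $m\ge\frac12$. So Proposition 3 b) applies for all times.

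b) Let $(m_0,h_0)\in\mathbb W(\overline H)$ be nonzero, and put $\varepsilon=\min\big(\frac12,\sqrt{\max(m_0,h_0)}\big)$. We divide each species into group 1, with share $\varepsilon^2$, and group 2, and we set

$$
b_{11}=\kappa\varepsilon^2,\quad b_{21}=0,\quad b_{12}=\kappa\varepsilon(1-\varepsilon^2),\quad b_{22}=\kappa(1-\varepsilon)(1-\varepsilon^2).
$$

In this static city, all mosquitoes bite at the same rate. We have

$$
\Big(\frac{b_{ij}}{\sqrt{p_iq_j}}\Big)=\kappa\begin{pmatrix}1&\sqrt{1-\varepsilon^2}\\0&1-\varepsilon\end{pmatrix},
$$

whose norm lies between $\kappa$ and $\kappa\sqrt3$. We choose $\kappa\in[\frac12,1]$ so that $\|K\|=1$. Then

$$
(K\mathbf m)_1\ge\tfrac12m_1,\qquad(K^*\mathbf h)_2\ge\tfrac\varepsilon2h_1,\qquad(K\mathbf m)_2\ge\tfrac14m_2 .
$$

Initially, we infect all of mosquito group 1 if $m_0\ge h_0$, and all of human group 1 otherwise. Nobody else is infected.

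Put $D=\max(\gamma,\overline u)$ and $\Gamma(\lambda)=e^{-D}(1-e^{-\lambda})$. By concavity, $\Gamma(\varepsilon\lambda)\ge\varepsilon\Gamma(\lambda)$. Under any control, the proportion in the initially infected group is at least $e^{-3D}$ on $[0,3]$. Applying Lemma 14 on intervals of length one, we obtain in turn

$$
\begin{aligned}
h_1&\ge c_1\ \text{ on }[1,3],&c_1&=\min\big(e^{-3D},\Gamma(A_he^{-3D}/2)\big),\\
m_2&\ge\varepsilon c_2\ \text{ on }[2,3],&c_2&=\Gamma(A_mc_1/2),\\
h_2(3)&\ge\varepsilon c_3,&c_3&=\Gamma(A_hc_2/4).
\end{aligned}
$$

Thus $E\mathbf h(3)\ge c\varepsilon$, with $c=3c_3/4$. The city can be capped, so $\varepsilon\le\overline H/c<\frac12$. Hence $\max(m_0,h_0)=\varepsilon^2\le(\overline H/c)^2$. ∎

### 3.4 Epidemiological interpretation

We can now answer the question raised in the introduction.

**Theorem 11.** For a generator $\psi$, the following are equivalent.

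1. The mean $S_\psi$, applied to both species, is safe.
2. It is safe for static cities with at most two groups of each species.
3. The function $\psi\circ\varphi^{-1}$ is convex, where $\varphi$ is given by (4).

When $\psi$ is $C^2$ with $\psi'>0$, these conditions read

$$
\frac{\psi''(x)}{\psi'(x)}\ge\max\Big(\frac1x,\frac1{1-x}\Big),\qquad0<x<1. \tag{9}
$$

In particular, $S_\varphi$ is the smallest safe quasi-arithmetic mean. On profiles with values at most $\frac12$, it is the root mean square, and no safe average of any kind is smaller there.

*Proof.* Statement 1 implies statement 2, which implies statement 3 by Proposition 5. Under statement 3, we have $S_\psi\ge S_\varphi$. Proposition 3 a), with $u\equiv\overline u$, then gives statement 1. Condition (9) says that $\psi'/\varphi'$ is nondecreasing. The last claim follows from (4) and Proposition 5. ∎

The generator $-x-\ln(1-x)$ of [9] has $\psi''/\psi'=\frac1x+\frac1{1-x}$, the sum of the two terms whose maximum appears in (9). Its mean is therefore safe, but exceeds $S_\varphi$ on every nonconstant profile. No power mean of finite exponent is safe over the whole range $(0,1)$, since (9) fails near 1.

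The results have three practical readings.

**What to sample.** At low local prevalence, the quantity to estimate is $\|\mathbf m\|^2$. It is the probability that two mosquitoes, drawn independently from one group chosen according to the shares, are both infected. Samples merged across groups estimate only $E\mathbf m$.

**What plain proportions cost.** Suppose that $A_mA_h\le\gamma\overline u$, so that $H_0\le0$, and let $\overline H\to0$. By (2), $\mathbb V(\overline H)$ contains a rectangle with sides of order $\overline H$. By Proposition 10, for small $\overline H$,

$$
[0,\overline M^2]\times[0,\overline H^2]\subset\mathbb W(\overline H)\subset[0,(\overline H/c)^2]^2 .
$$

Without spatial information, the tolerable initial prevalence is thus of the order of the square of the cap.

**An illustration.** The estimates of [1] for Cali give $A_m\approx0.0516$, $A_h\approx0.0797$ and $\gamma=0.1$. The cap above which the whole rectangle is viable moves from $0.44$ to $H_1\approx0.54$. Now take $\overline H=1\%$ and $\overline u\ge0.041$, so that (2) holds with $\overline M\approx1.27\%$.

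- If $\|\mathbf m(0)\|\le1.26\%$ and $\|\mathbf h(0)\|\le1\%$, every city can be capped, by Proposition 3 b).
- Suppose instead that humans are uniformly at the cap and that $E\mathbf m(0)=0.8\%$, with one fifth of the mosquitoes carrying four fifths of the infection. The plain proportions lie in $\mathbb V(\overline H)$, yet $\|\mathbf m(0)\|\ge1.44\%>\overline M$. In the city with $v=1$ and $w=\mathbf m(0)/\|\mathbf m(0)\|$, the cap is exceeded at once, whatever the control.

### 3.5 Viable controls

Permanent maximal fumigation is not required. Feedbacks designed for the homogeneous model can be used as they are, provided that they receive the right averages.

**Proposition 12.** Let $k:[0,1]^2\to[\underline u,\overline u]$ be Lipschitz. Suppose that $\mathbb V(\overline H)$ is forward invariant for (1) under $u=k(m,h)$. In any city with initial profiles in $[0,1)$, apply the uniform control $u=k(z)$, where $z=\big(S_\varphi(\mathbf m),S_\varphi(\mathbf h)\big)$. If $z(0)\in\mathbb V(\overline H)$, then $z(t)\in\mathbb V(\overline H)$ and $E\mathbf h(t)\le\overline H$ for all $t\ge0$.

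*Proof.* The closed loop is well posed, because $S_\varphi$ is locally Lipschitz. Let $G$ be the closed-loop vector field of (1), with Lipschitz constant $L$. By (5), $\dot z\le G(z)$ almost everywhere.

Let $d(t)$ be the Euclidean distance from $z(t)$ to $\mathbb V(\overline H)$. Consider a time at which $d>0$, both $d$ and $z$ are differentiable, and (5) holds. Let $\pi$ be a nearest point of the kernel, and put $n=z-\pi$.

We have $n\ge0$, since otherwise lowering one coordinate of $\pi$ would give a closer point of the lower set $\mathbb V(\overline H)$. We also have $n\cdot G(\pi)\le0$, since otherwise the trajectory from $\pi$, which stays in the kernel, would come closer to $z$. Therefore

$$
d\,\dot d=n\cdot\dot z\le n\cdot G(z)\le n\cdot\big(G(z)-G(\pi)\big)\le Ld^2 .
$$

Gronwall's lemma gives $d\equiv0$. Finally, $E\mathbf h\le S_\varphi(\mathbf h)\le\overline H$. ∎

This covers the feedback proposed in [1], which increases fumigation as the state approaches the upper frontier of the kernel.

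## 4 Conclusion

The planar kernel of [1] is a valid guarantee for every biting network of the form (3) with no larger reproductive number, once local proportions are averaged correctly. We have found all quasi-arithmetic means that do this for all parameters. The smallest one reduces to the root mean square when local proportions are at most one half. Plain proportions guarantee much less.

Some questions remain. We have located the thresholds of $\mathbb W(\overline H)$ and its order of size, but not its exact frontier. Proposition 9 settles the use of two different means for bounds at each date, but not for the cap alone. The lower bound by the root mean square uses mosquito groups with different biting rates, so a narrower class of cities might allow a smaller average. Like [1], we have left out incubation and immunity.

## A Appendix: two comparison lemmas

The first lemma is a case of the classical comparison principle for cooperative systems. System (1) corresponds to $s(z)=1-z$.

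**Lemma 13.** Let $s:[0,1]\to[0,1]$ be nonincreasing. Let $(x,y)$ and $(\tilde x,\tilde y)$ be Lipschitz on $[0,T]$, with values in $[0,1]^2$. Suppose that, almost everywhere, $(x,y)$ satisfies (6) and $(\tilde x,\tilde y)$ satisfies the reverse inequalities, with the same $u(\cdot)$. If $(x,y)\le(\tilde x,\tilde y)$ at time 0, then this holds on $[0,T]$.

*Proof.* Almost everywhere on $\{x>\tilde x\}$, we have

$$
\tfrac d{dt}(x-\tilde x)\le A_m(y-\tilde y)s(x)\le A_m(y-\tilde y)_+ ,
$$

and symmetrically on $\{y>\tilde y\}$. So $e=(x-\tilde x)_++(y-\tilde y)_+$ satisfies $\dot e\le(A_m+A_h)e$ and $e(0)=0$. Hence $e\equiv0$. ∎

**Lemma 14.** Let $x$, with values in $[0,1]$, solve $\dot x=F(t)(1-x)-r(t)x$, where $F\ge0$ and $0\le r\le D$. Then, for $t\ge t_0$,

$$
x(t)\ge e^{-D(t-t_0)}\Big(1-\big(1-x(t_0)\big)\exp\Big(-\int_{t_0}^tF\Big)\Big).
$$

*Proof.* The function $y=e^{D(t-t_0)}x$ satisfies $\dot y\ge F(1-y)$. So $(1-y)\exp\int_{t_0}^tF$ is nonincreasing. ∎
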